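# Maximum-Entropy Reinforcement Learning without Densities via an Optimal Two-Sample Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive policies are easy to sample but often have no tractable density, which obstructs entropy regularization. Zhou et al. proposed regularizing with expectations over pairs of sampled actions instead. We prove that regularizers of this form can solve the maximum-entropy problem itself, and we determine the cost. In any Lipschitz Markov decision process, a fixed random bonus plus a pairwise repulsion reproduces the maximum-entropy values and returns to any accuracy. The regularizer is concave and computable in polynomial time. With $N\ge2$ sampled actions, state dimension $d$ and action dimension $n$, its estimation noise at fixed accuracy is $\tilde O(\sqrt{n(n+d)}/N)$. We prove lower bounds for every function of $N$ samples, which match this rate when $d\gtrsim n$. In contrast, energy-distance regularizers must either miss the maximum-entropy solution or have noise $\Omega(2^{(n-N)/2})$.

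## 1 Introduction

Entropy regularization is the standard way to learn stochastic policies in reinforcement learning (RL) [2, 3]. Its optimal policy is a Boltzmann distribution, which is often multimodal and calls for an expressive architecture. The entropy of such an architecture is hard to compute, and samples do not reveal it: a distribution-free lower bound on entropy computed from the repetition counts of $N$ samples is at most $O(\log N)$ [5].

Zhou et al. [1] avoid this difficulty by changing the regularizer. Their sample-based regularization (SBR) assigns to an action distribution $q$ the value

$$\mathcal F(q)=\mathbb E_{a\sim q}[f(a)]+\mathbb E_{a,a'\sim q}[g(a,a')].\tag{1}$$

They choose $f$ and $g$ using generalized energy distance (GED), give conditions under which the optimal policy is stochastic, and report strong empirical results. This leaves open what is lost when entropy is replaced by (1). Since (1) is quadratic in $q$, one might expect that it can only define a different control problem.

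We show that the form (1) can recover the maximum-entropy solution. Our construction, **r**andom **r**ank **r**egularization (RRR), keeps one of the kernels $g$ of [1] and changes $f$. The key point is that *a regularizer can have the optimal values of entropy without estimating entropy*.

- RRR reproduces maximum-entropy RL on any Lipschitz class of critics, with noise $O(\sqrt{(H+D)D}/N)$ at fixed accuracy. Here $H$ is the metric entropy of the class, and $D$ is essentially the logarithm of the largest Boltzmann density (Theorems 2 and 3).
- No $N$-sample regularizer does better in general, whatever its order of interaction. The factor $\sqrt H$ is necessary for every separated family of critics, and $\sqrt{HD}$ is necessary in the worst case (Theorems 4 and 5).
- Regularizers that are maximized by the uniform distribution, including GED, are exponentially worse for small $N$ (Theorem 1).

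The paper is theoretical. All proofs are in Appendix A.

## 2 Preliminaries

**Notation:** The action space is $\mathcal A=[0,1]^n$, with uniform distribution $u$. A policy at a state is a Borel probability measure $q$ on $\mathcal A$, and $q(T)=\int T\,dq$. Lipschitz constants refer to the $\ell_\infty$ norm. We divide rewards by the temperature $\alpha$, so all errors are in units of $\alpha$. The letters $c,C$ denote positive absolute constants, and $x_+=\max(x,0)$.

**Regularized RL:** Given a critic $Q:\mathcal A\to\mathbb R$ and a regularizer $\mathcal F$, let

$$J_Q(q)=q(Q)+\mathcal F(q),\qquad \Phi_{\mathcal F}(Q)=\sup_qJ_Q(q).$$

We call $q$ *$\eta$-optimal* for $Q$ if $J_Q(q)\ge\Phi_{\mathcal F}(Q)-\eta$. For Shannon entropy, the optimal value and policy are

$$\Phi(Q)=\log u(e^Q),\qquad d\pi_Q=e^{Q-\Phi(Q)}du.$$

Both $\Phi$ and $\Phi_{\mathcal F}$ are 1-Lipschitz in the supremum norm.

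Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with bounded rewards. We assume that $r(s,a)+\gamma\int V\,dP(\cdot|s,a)$ is continuous in $a$ for each bounded measurable $V$. The optimal function $Q^{\mathcal F}$ is the fixed point of the $\gamma$-contraction

$$Q\mapsto r+\gamma\,\mathbb E_{s'}\big[\Phi_{\mathcal F}(Q(s',\cdot))\big].\tag{2}$$

The optimal value is $V^{\mathcal F}(s)=\Phi_{\mathcal F}(Q^{\mathcal F}(s,\cdot))$, and an optimal policy $\pi^{\mathcal F}$ attains this supremum at each state [1, 4]. The superscript "ent" denotes the same objects for entropy.

**Sample-based regularizers:** An *$N$-sample regularizer* is $\mathcal F(q)=\mathbb E\,\Psi(a^1,\dots,a^N)$, where $\Psi$ is bounded and measurable and the $a^i$ are independent draws from $q$. For (1), we use the estimator of [1], which averages $f$ over samples and $g$ over distinct pairs. The actor objective and the critic target are both estimated by

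$$Y=\frac1N\sum_{i=1}^NQ(a^i)+\Psi(a^1,\dots,a^N).$$

Let $\sigma_N(Q,q)$ be the standard deviation of $Y$. When densities are available, the corresponding estimator $Q(a)-\log q(a)$ has zero variance at the optimum. The value of $\sigma_N$ at the optimum therefore measures the price of not knowing the density.

**Definition 1.** Let $\mathcal Q$ be a class of critics and $\mathcal T$ a class of tests $\mathcal A\to[-1,1]$. We call $\mathcal F$ an *$\varepsilon$-surrogate for entropy* on $(\mathcal Q,\mathcal T)$ if each $Q\in\mathcal Q$ has an optimal policy, and every such policy $q$ satisfies

$$|\Phi_{\mathcal F}(Q)-\Phi(Q)|\le\varepsilon,\qquad \sup_{T\in\mathcal T}|q(T)-\pi_Q(T)|\le\varepsilon.$$

Its *noise* is the supremum of $\sigma_N(Q,q)$ over these pairs $(Q,q)$.

## 3 From Sample-Based Regularization Back to Entropy

Section 3.1 shows a limitation of existing instances of SBR, and Section 3.2 defines RRR. Sections 3.3 and 3.4 give upper and lower bounds, which we discuss in Section 3.5.

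### 3.1 Limitations of Energy-Distance Regularization

A GED regularizer is a negative squared distance to $u$, so $u$ is optimal for the zero critic. This property alone has an exponential cost.

**Theorem 1.** *Let $E_v(a)=\cos(2\pi\langle v,a\rangle)$ for $v\in\{0,1\}^n\setminus\{0\}$. Let $\mathcal Q=\{0,\pm E_v/4\}_v$ and $\mathcal T=\{E_v,E_v^2\}_v$. Suppose that an $N$-sample regularizer is a $1/160$-surrogate on $(\mathcal Q,\mathcal T)$, and that some optimal policy for $Q=0$ has a density $p$ with $u(p^2)\le R$. Then its noise is at least $\frac1{32}\sqrt{2^{n-N}/R}$.*

Every GED regularizer has $R=1$, whatever its kernel or weight. On the same class, RRR has noise $O(\sqrt n/N)$.

### 3.2 Random Rank Regularization (RRR)

Fix $\delta\in(0,1/10]$ and $\beta\in(0,1)$. The construction uses only the numbers $L,H,\Lambda\ge1$ in the following assumption, and not the classes themselves.

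**Assumption 1.** *All members of $\mathcal Q$ and $\mathcal T$ are $L$-Lipschitz. Each class contains a supremum-norm $\delta$-net of size at most $e^H$. Every $\pi_Q$ with $Q\in\mathcal Q$ has density at most $\Lambda$.*

We can and do take $\Lambda\le eL^n$, because $Q\ge\max Q-1$ on a cube of side $1/L$. For a sufficiently large absolute constant $C_0$, set

$$D=10+2\log\frac\Lambda\delta,\qquad k=2\Big\lceil H+\frac{D+\log(1/\beta)}2\Big\rceil,\qquad M=\frac{C_0kD}{\delta^2},\qquad b=\frac{\delta M}{D^2}\ge1.$$

Let $\lambda$ be the largest power of $1/2$ such that $L\lambda\le\delta$ and $K:=\lambda^{-n}\ge2M\Lambda$. Divide $\mathcal A$ into $K$ cubes of side $\lambda$, with centers $a_j$ indexed by the field $\mathbb F_K$.

Draw once a uniformly random polynomial $U$ of degree less than $k$ over $\mathbb F_K$. Reading $U(j)$ as an integer in $\{0,\dots,K-1\}$, give cube $j$ the *rank* $\ell_j=b+U(j)$. The ranks are uniform and $k$-wise independent.

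RRR is the instance of (1) with

$$f(a_j)=\log\frac M{\ell_j}-1,\qquad g(a,a')=-\frac M2e^{-\kappa\|a-a'\|_2^2},\qquad \kappa=\lambda^{-2}\log\frac M\delta.\tag{3}$$

For $a$ in cube $j$, write $\operatorname{dist}(a)=\|a-a_j\|_\infty$ and extend $f$ by

$$f(a)=f(a_j)-\Big(\Gamma+\frac2\lambda\log\frac{b+K}{\ell_j}\Big)\operatorname{dist}(a),\qquad \Gamma=2L+2M\sqrt{n\kappa}.$$

This function takes a single value on all cube boundaries, so it is continuous. Up to scaling and an additive constant, $g$ is the kernel $\phi(z)=1-e^{-\kappa z}$ from Table 1 of [1]. RRR is concave in $q$ because the Gaussian kernel is positive definite.

Since $\Lambda^{1/n}\le eL$, both $M$ and $1/\lambda$ are polynomial in $n,H,L,1/\delta,\log(1/\beta)$. So are the magnitudes, Lipschitz constants and evaluation times of $f$ and $g$.

### 3.3 Theoretical Results

Our main theorem holds simultaneously for all critics in the class.

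**Theorem 2.** *Under Assumption 1, with probability at least $1-\beta$, RRR has the following properties for every $Q\in\mathcal Q$.*

1. *$|\Phi_{\mathcal F}(Q)-\Phi(Q)|\le6\delta$.*
2. *Every $\eta$-optimal policy $q$ satisfies $|q(T)-\pi_Q(T)|\le C\sqrt{\eta+\delta}$ for all $T\in\mathcal T$.*
3. *If $\|\tilde Q-Q\|_\infty\le1$ and $q$ is optimal for $\tilde Q$, then $\sigma_N(\tilde Q,q)\le C\sqrt M/N$ for all $N\ge2$.*

For fixed $\delta$ and $\beta$, the noise is thus $O(\sqrt{(H+D)D}/N)$.

In an MDP, the relevant critics are indexed by states, so no assumption on function approximation is needed.

**Theorem 3.** *Let $\mathcal S\subset[0,1]^d$ and $\varepsilon\in(0,1)$. Suppose that $Q^{\rm ent}$ and a test $T:\mathcal S\times\mathcal A\to[-1,1]$ are $L$-Lipschitz. Draw RRR with $\delta=c\varepsilon^2(1-\gamma)$, $H=d\log(2L/\delta)$ and $\Lambda=eL^n$. With probability at least $1-\beta$,*

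$$\|Q^{\mathcal F}-Q^{\rm ent}\|_\infty\le\varepsilon,\qquad \|V^{\mathcal F}-V^{\rm ent}\|_\infty\le\varepsilon,$$

*and at every state $s$,*

$$\Big|\mathbb E_{\pi^{\mathcal F}(\cdot|s)}T(s,a)-\mathbb E_{\pi^{\rm ent}(\cdot|s)}T(s,a)\Big|\le\varepsilon,\qquad \sigma_N\big(Q^{\mathcal F}(s,\cdot),\pi^{\mathcal F}(\cdot|s)\big)=\tilde O\Big(\frac{\sqrt{n(n+d)}}{\varepsilon^2(1-\gamma)N}\Big).$$

*Here $\tilde O$ hides logarithms of $L$, $1/\delta$ and $1/\beta$.*

The function $Q^{\rm ent}$ is Lipschitz if, for example, $r$ is Lipschitz and $P$ is Lipschitz in total variation. Handling $m$ tests at once adds $\log m$ to $H$.

Tests transfer guarantees from $\pi^{\rm ent}$ to $\pi^{\mathcal F}$. Let $Q'$ be the unregularized Q-function of $\pi^{\rm ent}$ in the original MDP, or in one with perturbed rewards and dynamics. If $T=Q'/R$ is an admissible test, the performance difference identity shows that the two policies have returns within $R\varepsilon/(1-\gamma)$ in that MDP.

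### 3.4 Optimality among All Sample-Based Regularizers

The next two theorems assume no concavity, smoothness or pairwise structure. They also cover estimators with internal randomness, since averaging it out can only reduce variance.

**Theorem 4.** *Let $Q_0$ be Lipschitz, $\rho\in(0,1]$, $t=\rho^2/16$ and $m\ge16$. Let $E_1,\dots,E_m:\mathcal A\to[-1,1]$ be Lipschitz, with $\operatorname{Var}_{\pi_{Q_0}}(E_i-E_j)\ge2\rho^2$ for $i\ne j$. Put $\mathcal Q=\{Q_0,Q_0\pm tE_i\}_i$ and $\mathcal T=\{E_i,E_iE_j\}_{i,j}$. If $N\le\rho\sqrt{\log m}/12$, every $N$-sample $t^2/12$-surrogate on $(\mathcal Q,\mathcal T)$ has noise at least $c\rho^5\sqrt{\log m}/N$.*

Here $H=O(\log m)$. For fixed $\rho$ and bounded $\Lambda$, Theorems 2 and 4 therefore determine the optimal noise up to a constant for *every* such family. When $\Lambda$ is large, the additional factor $\sqrt D$ is also necessary.

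**Theorem 5.** *Let $n\ge C$, and let $m$ be an integer with $8\le m\le2^{n/4}$. There are finite classes $(\mathcal Q,\mathcal T)$ of size at most $e^{Cnm}$, with $L\le25n^2$ and $\Lambda\le e^{n/4}$, that have the following property. If $N\le\min\{m/4,\ n\sqrt m/16\}$, every $N$-sample $1/200$-surrogate has noise at least $cn\sqrt m/N$.*

For these classes $H=O(nm)$ and $D=O(n)$, so Theorem 2 gives the matching bound $Cn\sqrt m/N$. In particular, when $m\ge n^2$, bringing the noise below the temperature takes exactly $\Theta(n\sqrt m)$ samples.

Theorem 5 also applies to a single MDP. Use its critics as rewards at the vertices of $[0,1]^d$ with $d=O(nm)$, interpolate multilinearly, and draw next states from a fixed distribution. Every Q-function is then the reward plus a constant. Hence the dimension dependence in Theorem 3 is optimal up to logarithms for $Cn\le d\le2^{n/4}$, with $N$ in the stated range.

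### 3.5 Discussion on Regularization Terms

**Why a quadratic term yields an exponential policy** The repulsion makes the weight of an action proportional to the amount by which $Q+f$ exceeds a threshold. The bonus $f$ has an exponential tail. An action therefore exceeds the threshold with probability proportional to $e^{Q(a)}$, and the excess is a unit exponential variable whatever $Q(a)$ is. The optimal policy is approximately a randomly weighted sample of $M$ Boltzmann actions.

**Policy architectures** Zhou et al. ask how the architecture affects performance. The proof of Theorem 2 shows that Dirac mixtures with $2M$ atoms suffice for RRR. Theorem 1 shows that concentration of this kind is unavoidable: for $N\le n/2$, polynomial noise rules out optimal densities of subexponential $L^2$ norm. This is why Definition 1 compares policies through tests.

**Limitations** The bonus $f$ is rugged, and we do not prove that gradient training of a neural actor finds the optimum. The sharp noise bound concerns optimal policies; elsewhere we have only the polynomial bound on the estimator. We do not claim that the dependence on $\varepsilon$ or $\gamma$ is optimal.

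## 4 Algorithm

Policy improvement for RRR has a closed form on a precomputed list of actions.

---

**Algorithm 1** Policy improvement with RRR

**Input:** the polynomial $U$ and a critic $Q$

1. Once, list all $j$ with $\ell_j\le2M\Lambda$, by solving $U(j)=i$ for each relevant $i$.
2. Evaluate $z_j=Q(a_j)+f(a_j)$ on the list.
3. By sorting, find $\tau$ with $\sum_j(z_j-\tau)_+=M$.

**Output:** the Dirac mixture with weight $(z_j-\tau)_+/M$ at $a_j$

---

**Proposition 1.** *On the event of Theorem 2, the output is $5\delta$-optimal for every $Q\in\mathcal Q$. The expected length of the list is at most $2M\Lambda$.*

Each equation in step 1 is a root-finding problem over a finite field, which takes randomized polynomial time. The number of critic evaluations is comparable to drawing $M$ Boltzmann actions by rejection sampling. It is polynomial when $\Lambda$ is, as in Theorem 1, but can be exponential in $n$ otherwise.

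## 5 Related Work

**Entropy for implicit policies** Existing methods estimate entropy with an auxiliary model [6], derive it from a particular sampler [2, 7], or regress directly on soft values [8]. SBR [1] instead uses one fixed function of sampled actions. To our knowledge, no earlier result shows that such a function recovers maximum-entropy RL at polynomial cost, or identifies the least possible cost.

**Random perturbations** That maximizing a Gumbel-perturbed score gives a Boltzmann sample is classical, and underlies perturb-and-MAP [9] and A* sampling [10]. Keeping all scores above a threshold is the idea of priority sampling [11]. Step 3 of Algorithm 1 is sparsemax [12]. Paulus et al. [13] combine random utilities with convex regularizers to relax discrete samples, and Ermon et al. [14] use hashing and optimization to estimate partition functions. RRR builds on these ideas. Our contribution is that one frozen draw defines a regularizer that works for all states and critics at once, with optimal noise.

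**Lower bounds** We use the second-moment method from goodness-of-fit testing [15], the Chapman–Robbins argument [16], and small-bias sets [17]. Jia and Polyanskiy [18] prove a square-root relation between testing and estimation for orthosymmetric Gaussian models, which is close in spirit to Theorem 4.

## 6 Conclusion

Pairwise sample-based regularization can reproduce maximum-entropy RL with polynomial estimation noise. In the regimes covered by our lower bounds, interactions among more samples cannot reduce that noise by more than a constant. The choice of the one-sample term is decisive: centering the regularizer at the uniform distribution has an exponential cost, which a random bonus removes. Whether a surrogate can combine optimal noise with a benign landscape for gradient methods remains open.

## A Proofs for Sections 3 and 4

### A.1 Proof for the Theorem in Section 3.1

All three lower bounds use the following lemma. Given a policy $q_0$, write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(q_0)$, and let $q_h=(1+h)q_0$.

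**Lemma 1.** *Let $\mathcal F$ be an $N$-sample $\varepsilon$-surrogate, and let $q_0$ be optimal for $Q_0\in\mathcal Q$. Let $h$ be a uniformly bounded random function with $h\ge-1$ and $q_0(h)=0$. Let $Q_h\in\mathcal Q$ be a random critic such that*

$$\mathbb E\big[q_h(Q_h-Q_0)-\Phi(Q_h)+\Phi(Q_0)\big]\ge2\varepsilon+\tau.\tag{4}$$

*Then $\sigma_N(Q_0,q_0)\,\chi\ge\tau$, where, for an independent copy $h'$ of $h$,*

$$\chi^2=\mathbb E(1+\langle h,h'\rangle)^N-1\le\mathbb Ee^{N\langle h,h'\rangle}-1.$$

*Proof.* We have $J_{Q_0}(q_h)\le\Phi(Q_h)+\varepsilon-q_h(Q_h-Q_0)$ and $J_{Q_0}(q_0)\ge\Phi(Q_0)-\varepsilon$. Hence $J_{Q_0}(q_0)-\mathbb EJ_{Q_0}(q_h)\ge\tau$.

Let $W=\mathbb E_h\prod_i(1+h(a^i))$. Under $q_0^{\otimes N}$, it has mean 1 and variance $\chi^2$. The difference above equals $-\operatorname{Cov}(Y,W)$, so Cauchy–Schwarz gives the claim. The bound on $\chi^2$ uses $1+\langle h,h'\rangle=q_0((1+h)(1+h'))\ge0$. □

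We call the expression inside the expectation in (4) the *gain*. For $|E|\le1$, Hoeffding's lemma gives

$$\Phi(Q_0+tE)-\Phi(Q_0)\le t\,\pi_{Q_0}(E)+t^2/2.\tag{5}$$

*Proof of Theorem 1.* Let $q_0$ have density $p$, let $\varepsilon=1/160$, and put $h_v=(E_v-q_0(E_v))/2$. Choose $v$ and a sign uniformly, and set $(h,Q_h)=\pm(h_v,E_v/4)$.

The tests give $|q_0(E_v)|\le\varepsilon$ and $\operatorname{Var}_{q_0}E_v\ge1/2-2\varepsilon$. By (5), the gain is at least

$$\frac18\Big(\frac12-2\varepsilon\Big)-\frac\varepsilon4-\frac1{32}=2\varepsilon+\frac1{64}.$$

The functions $\sqrt2E_w$ are orthonormal in $L^2(u)$, and $\langle h_v,h_w\rangle=u(h_vpE_w)/2$. Bessel's inequality gives $\sum_w\langle h_v,h_w\rangle^2\le R/8$.

The random signs cancel odd powers in the expansion of $\chi^2$, and $|\langle h,h'\rangle|\le1$. Therefore

$$\chi^2\le2^N\,\mathbb E\langle h,h'\rangle^2\le\frac{2^NR}{8(2^n-1)}\le\frac{2^{N-n}R}4.$$

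Apply Lemma 1 with $\tau=1/64$. □

### A.2 Proofs for Sections 3.3 and 4

For $Q$ and $T$ in the nets of Assumption 1, define

$$\hat\Phi=\log\frac1K\sum_je^{Q(a_j)},\qquad w_j=Me^{Q(a_j)-\hat\Phi},\qquad x_j=\log\frac{w_j}{\ell_j},\qquad X_j=(x_j)_+.$$

Let $S_i=\sum_jX_j^i$, where $X_j^0$ means $\mathbf 1\{X_j>0\}$, and let $S_T=\sum_jT(a_j)X_j$.

On each cube, $Q$ and $T$ differ from their central values by at most $\delta/2$. The probabilities $w_j/(MK)$ are thus within a factor $e^{\delta}$ of the $\pi_Q$-masses of the cubes. Consequently,

$$|\hat\Phi-\Phi(Q)|\le\frac\delta2,\qquad w_j\le2M\Lambda\le K,\qquad \Big|\sum_j\frac{w_j}{MK}T(a_j)-\pi_Q(T)\Big|\le2\delta.\tag{6}$$

**Lemma 2.** *With probability at least $1-\beta$, for all $Q$ and $T$ in the nets,*

$$S_0\le2M,\quad |S_1-M|\le2\delta M,\quad |S_2-2M|\le2\delta M,\quad |S_T/M-\pi_Q(T)|\le4\delta.$$

*Proof.* Put $D'=\log(2M\Lambda/b)=\log(2\Lambda D^2/\delta)$. Since $2\log D\le D/2$ for $D\ge10$, we have $X_j\le D'\le D-2$.

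*Means.* The function $\varphi_i(z)=\log^i(w_j/z)\mathbf 1\{z<w_j\}$ is nonincreasing on $(0,\infty)$ and has integral $i!\,w_j$. Also,

$$K\,\mathbb EX_j^i=\sum_{l=0}^{K-1}\varphi_i(b+l).$$

Since $b\ge1$ and $w_j\le K$, comparison with integrals gives

$$i!\,w_j-\int_0^b\varphi_i\ \le\ K\,\mathbb EX_j^i\ \le\ i!\,w_j.$$

For $i=1,2$, we have $\int_0^b\varphi_i\le b(D'^2+2D'+2)\le bD^2=\delta M$. Summing over $j$ gives $\mathbb ES_i\le i!\,M$ for all $i\ge0$, and $\mathbb ES_i\ge i!\,M-\delta M$ for $i=1,2$. Together with (6), it also gives $|\mathbb ES_T/M-\pi_Q(T)|\le3\delta$.

*Deviations.* We use the moment form of Bernstein's inequality [19, Theorems 2.3 and 2.10]. If independent variables $W_j$ satisfy $\sum_j\mathbb E|W_j|^i\le\frac{i!}2vB^{i-2}$ for all integers $i\ge2$, then their centered sum has $L^k$ norm at most $C(\sqrt{kv}+kB)$. For even $k$, the same bound holds under $k$-wise independence, which leaves the $k$th moment unchanged.

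The summands of $S_0$, $S_1$ and $S_T$ satisfy the condition with $v=2M$ and $B=1$. For $S_2$,

$$\sum_j\mathbb EX_j^{2i}\le D^{i-2}(i+2)!\,M\le\frac{i!}2\,(24M)(2D)^{i-2}.$$

Each centered sum therefore has $L^k$ norm at most $C(\sqrt{kM}+kD)$, which is at most $\delta M/e$ when $C_0$ is large. By Markov's inequality, it exceeds $\delta M$ in absolute value with probability at most $e^{-k}$. There are at most $4e^{2H}$ sums, and $4e^{2H-k}\le\beta$. □

We work on this event from now on. For a policy $q$, let $\bar q$ be obtained by moving each action to the center of its cube, with ties broken in a fixed way. We view $\bar q$ as a vector in $\mathbb R^K$. Let $I(q)=\mathbb E_{a,a'\sim q}e^{-\kappa\|a-a'\|_2^2}$.

**Lemma 3.** *For $Q$ in the net, let $V=\hat\Phi-1+S_2/(2M)$. Then $|V-\Phi(Q)|\le2\delta$, and the policy $\hat q=X/S_1$ satisfies $J_Q(\hat q)\ge V-2\delta$. Moreover, every policy $q$ satisfies*

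$$J_Q(q)\le V-\frac M2\|\bar q-X/M\|_2^2-\frac\Gamma2\,q(\operatorname{dist}).\tag{7}$$

*Proof.* The first claim follows from (6) and Lemma 2.

The Gaussian kernel is $\sqrt{n\kappa}$-Lipschitz in each argument, and is at most $\delta/M$ at distinct centers. Hence

$$|I(q)-I(\bar q)|\le2\sqrt{n\kappa}\,q(\operatorname{dist}),\qquad \|\bar q\|_2^2\le I(\bar q)\le\|\bar q\|_2^2+\delta/M.\tag{8}$$

On cube $j$ we have $f(a)\le f(a_j)-\Gamma\operatorname{dist}(a)$. Thus

$$J_Q(q)\le J_Q(\bar q)+(L+M\sqrt{n\kappa}-\Gamma)\,q(\operatorname{dist})=J_Q(\bar q)-\frac\Gamma2q(\operatorname{dist}).$$

By (3),

$$J_Q(\bar q)=\hat\Phi-1+\sum_j\bar q_jx_j-\frac M2I(\bar q).$$

Use $x_j\le X_j$ and $I(\bar q)\ge\|\bar q\|_2^2$, and complete the square to obtain (7).

On the support of $\hat q$ we have $x_j=X_j$. The same computation, with the upper bound in (8), gives

$$J_Q(\hat q)\ge V-\frac{S_2}{2M}\Big(\frac M{S_1}-1\Big)^2-\frac\delta2\ge V-2\delta,$$

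where the last step uses Lemma 2 and $\delta\le1/10$. □

*Proof of Theorem 2.* Let $Q'\in\mathcal Q$, and let $Q$ be a net point within $\delta$ of it.

*Part 1.* Lemma 3 gives $|\Phi_{\mathcal F}(Q)-\Phi(Q)|\le4\delta$. Passing to $Q'$ adds at most $2\delta$.

*Part 2.* An $\eta$-optimal policy $q$ for $Q'$ is $(\eta+2\delta)$-optimal for $Q$. With $\eta'=\eta+4\delta$, Lemma 3 gives

$$M\|\bar q-X/M\|_2^2+\Gamma q(\operatorname{dist})\le2\eta'.\tag{9}$$

The mass of $\bar q$ outside the support of $X$ is at most $|1-S_1/M|+\sum_{X_j>0}|\bar q_j-X_j/M|$. By Cauchy–Schwarz,

$$\|\bar q-X/M\|_1\le2\sqrt{S_0}\,\|\bar q-X/M\|_2+2\delta\le4\sqrt{\eta'}+2\delta.$$

Also, $|q(T)-\bar q(T)|\le Lq(\operatorname{dist})\le\eta'$. For $T$ in the net, it follows that

$$|q(T)-\pi_Q(T)|\le\eta'+4\sqrt{\eta'}+6\delta.$$

Passing to a general test and to $\pi_{Q'}$ adds at most $C\delta$, since $d\pi_{Q'}/d\pi_Q\in[e^{-2\delta},e^{2\delta}]$. The error never exceeds 2, so it is at most $C\sqrt{\eta+\delta}$.

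*Part 3.* If $\|\tilde Q-Q'\|_\infty\le1$, an optimal policy $q$ for $\tilde Q$ is 2-optimal for $Q'$. By (8) and (9),

$$MI(q)\le2M\|\bar q-X/M\|_2^2+2S_2/M+\delta+\Gamma q(\operatorname{dist})\le C.$$

For bounded $h$ with $q(h)=0$, the derivative of $J_{\tilde Q}((1+th)q)$ vanishes at $t=0$. Hence $\tilde Q+f+2\int g(\cdot,a')\,dq(a')$ is $q$-almost surely constant.

The estimator $Y$ is the average over distinct pairs of

$$G(a,a')=\tfrac12(\tilde Q+f)(a)+\tfrac12(\tilde Q+f)(a')+g(a,a').$$

By the preceding observation, $\mathbb E[G\mid a]$ is constant. Different pairs are therefore uncorrelated. Moreover, $G-\mathbb EG$ is the orthogonal projection of $g$ onto the functions with zero conditional means. Thus

$$\operatorname{Var}Y\le\binom N2^{-1}\mathbb Eg^2\le\binom N2^{-1}\frac{M^2I(q)}4\le\frac{CM}{N^2}.\qquad\square$$

*Proof of Theorem 3.* Apply Theorem 2 to the classes $\{Q^{\rm ent}(s,\cdot)\}_s$ and $\{T(s,\cdot)\}_s$. Choosing one state from each occupied cube of side $\delta/L$ gives the required nets.

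By part 1, the contraction (2) moves $Q^{\rm ent}$ by at most $6\gamma\delta$. Therefore

$$\|Q^{\mathcal F}-Q^{\rm ent}\|_\infty\le\frac{6\gamma\delta}{1-\gamma},\qquad \|V^{\mathcal F}-V^{\rm ent}\|_\infty\le\frac{6\delta}{1-\gamma}.$$

It follows that $\pi^{\mathcal F}(\cdot|s)$ is $12\delta/(1-\gamma)$-optimal for $Q^{\rm ent}(s,\cdot)$. For small enough $c$, parts 2 and 3 give the remaining claims, since $D=\tilde O(n)$ and $k=\tilde O(n+d)$. □

*Proof of Proposition 1.* If $X_j>0$, then $\ell_j<w_j\le2M\Lambda$. The list therefore contains the support of the policy $\hat q$ of a net point within $\delta$ of the given critic. That policy is $4\delta$-optimal for the given critic.

Steps 2 and 3 maximize $\sum_jq_jz_j-\frac M2\|q\|_2^2$ over policies on the list. By (8), this objective differs from $J_Q$ by at most $\delta/2$, which proves the first claim. Finally, there are at most $2M\Lambda$ relevant rank values, and each has one preimage in expectation. □

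### A.3 Proofs for Theorems in Section 3.4

*Proof of Theorem 4.* Let $\varepsilon=t^2/12$, and let $q_0$ be optimal for $Q_0$. For $i\ne j$, the tests give

$$V_{ij}:=\operatorname{Var}_{q_0}(E_i-E_j)\ge2\rho^2-12\varepsilon\ge\rho^2.$$

Put $h_{ij}=(E_i-E_j-q_0(E_i-E_j))/4$, and define

$$\mathcal B=\operatorname{conv}\{h_{ij}\},\qquad \mathcal B_+=\{h\in\mathcal B:\max_i|\langle h,E_i\rangle|\ge t\}.$$

Both are compact symmetric subsets of a finite-dimensional subspace of $L^2(q_0)$, and both contain the $h_{ij}$. Their elements satisfy $|h|\le1$ and $q_0(h)=0$.

For $h\in\mathcal B_+$, choose $Q_h=Q_0\pm tE_i$ with $\pm\langle h,E_i\rangle\ge t$. By (5), the gain is at least $t^2/2-t\varepsilon\ge2\varepsilon+t^2/4$. It remains to find a distribution on $\mathcal B_+$ with small $\chi$.

*Choice of distribution.* Let $\mu$ minimize $\iint\cosh(N\langle h,h'\rangle)\,d\mu\,d\mu$ over probability measures on $\mathcal B_+$. Write the minimum as $e^\eta$. Then $0<\eta\le N$, where positivity holds because $0\notin\mathcal B_+$. Symmetrizing $\mu$ does not change the integral, so we take $\mu$ symmetric. Perturbing $\mu$ toward a point mass shows that

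$$\psi(h):=\log\int e^{N\langle h,h'\rangle}d\mu(h')\ge\eta\qquad\text{for all }h\in\mathcal B_+.$$

*Separated means.* Let $\bar\nu=\int h\,d\nu(h)$, and consider the compact convex set

$$\mathcal C=\{(N/\eta)\bar\nu:\ \mathrm{KL}(\nu\|\mu)\le\eta\},$$

which contains 0. Given $h\in\mathcal B_+$, let $d\nu_h\propto e^{N\langle h,\cdot\rangle}d\mu$ and $z=\mathrm{KL}(\nu_h\|\mu)$. Then $N\langle h,\bar\nu_h\rangle=\psi(h)+z$. The mixture of $\nu_h$ and $\mu$ with weight $\min(1,\eta/z)$ on $\nu_h$ has divergence at most $\eta$. It yields a point $v\in\mathcal C$ with $\langle h,v\rangle\ge1$.

Hence $\min_{v\in\mathcal C}\langle h,E_i-v\rangle\le t$ for every $h\in\mathcal B$, using $v=0$ when $h\notin\mathcal B_+$. By the minimax theorem, there is $v_i=(N/\eta)\bar\nu_i\in\mathcal C$ with $\langle h,E_i-v_i\rangle\le t$ for all $h\in\mathcal B$. In particular,

$$\langle h_{ij},v_i-v_j\rangle\ge V_{ij}/4-2t\ge V_{ij}/8.$$

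Since $\|h_{ij}\|=\sqrt{V_{ij}}/4$, we obtain $\|v_i-v_j\|\ge\rho/2$.

*Bounding $\eta$.* Choose $i$ uniformly, and draw $l=\lceil32N^2/(\eta\rho)^2\rceil\le33N^2/(\eta\rho)^2$ samples from $\nu_i$. Their mean, multiplied by $N/\eta$, estimates $v_i$ with mean squared error at most $\rho^2/32$. By Markov's inequality, the nearest $v_j$ identifies $i$ with probability at least $1/2$.

The mutual information between $i$ and the samples is at most $l\eta$. Fano's inequality gives

$$\tfrac14\log m\le\tfrac12\log m-\log2\le l\eta.$$

Thus $\eta\le132N^2/(\rho^2\log m)\le1$, and $\chi^2\le e^\eta-1\le2\eta$. Lemma 1 with $\tau=t^2/4$ completes the proof. □

*Proof of Theorem 5.* The class contains two kinds of critics. One exploits policies that are spread out, and the other exploits policies that are concentrated. Put $\varepsilon=1/200$, $w=8/n$, $M_0=m/w^2$ and $\zeta=2^{-m}/M_0$.

*The classes.* The hyperplanes $[a]_i=1/2$ divide $\mathcal A$ into $2^n$ cells. Let $j(a)$ be the cell of $a$, and define

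$$\omega(a)=100n\min_i\big|[a]_i-\tfrac12\big|,\qquad \theta=\min(1,\omega),\qquad T=\min(1,(\omega-1)_+).$$

Choose a multiset $\mathcal Y\subset\{\pm1\}^{2^n}$ on which every nonconstant multilinear monomial has mean at most $\zeta$ in absolute value. By Hoeffding's inequality and a union bound, one exists with $|\mathcal Y|\le C2^n/\zeta^2$. Let $E_y(a)=\theta(a)y_{j(a)}$.

Let $\mathcal T=\{T\}$, and let $\mathcal Q$ consist of

- the zero critic;
- the critics $E_y/5$, for $y\in\mathcal Y$;
- the critics $\frac n4\theta(a)\mathbf 1\{j(a)\in S\}$, for sets $S$ of at most $m+1$ cells.

The stated bounds on size, $L$ and $\Lambda$ follow directly, since $\theta$ vanishes on the boundaries between cells.

Let $q_0$ be optimal for $Q_0=0$. Since $u(T)\ge0.96$, we have $q_0(\theta=1)\ge0.9$. Let $\mathbf 1_j$ be the indicator of the part of cell $j$ where $\theta=1$, and let $q_j=q_0(\mathbf 1_j)$. Call $j$ *heavy* if $q_j\ge1/M_0$, and *light* otherwise. For at least one of these two kinds, the $q_j$ sum to at least $0.45$.

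*Case 1: the light cells have mass at least $0.45$.* Draw $y$ uniformly from $\mathcal Y$, and put

$$e_y=\sum_{j\text{ light}}y_j\mathbf 1_j,\qquad h=\tfrac12(e_y-q_0(e_y)),\qquad Q_h=E_y/5.$$

By (5), the gain is at least

$$\frac15\Big[q_0(E_y)-u(E_y)+\frac{0.45-q_0(e_y)q_0(E_y)}2\Big]-\frac1{50}.$$

For independent uniform signs, the bracket has mean at least $(0.45-1/M_0)/2$. Using $\mathcal Y$ changes this by at most $3\zeta$. For large $n$, the expected gain is therefore at least $0.02=2\varepsilon+0.01$.

Next,

$$\langle h,h'\rangle=\frac14\sum_{j\text{ light}}q_jy_j\big(y_j'-q_0(e_{y'})\big).$$

For independent signs, conditioning on $y'$ and using $\sum_{j\text{ light}}q_j^2\le1/M_0$ gives $\mathbb Ee^{N\langle h,h'\rangle}\le e^{N^2/(8M_0)}$.

As a polynomial in $(y,y')$, the expression $(1+\langle h,h'\rangle)^N$ has coefficients of total absolute value at most $2^N$. Using $\mathcal Y$ changes its mean by at most $2^N\zeta\le1/M_0$. Since $4N^2\le M_0$, we conclude that $\chi^2\le2N^2/M_0$.

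*Case 2: the heavy cells have mass at least $0.45$.* Partition the heavy cells into groups. Each cell with $q_j\ge1/m$ forms its own group. Collect the others greedily into groups of mass in $[1/m,2/m]$, with at most one lighter group. There are at most $m+1$ groups.

For a group $G$, let $q_G=\sum_{j\in G}q_j$ and $\mathbf 1_G=\sum_{j\in G}\mathbf 1_j$. Independently in each group, choose a cell $j_G$ with probabilities $q_j/q_G$. Put

$$h=w\sum_G\Big(\frac{q_G}{q_{j_G}}\mathbf 1_{j_G}-\mathbf 1_G\Big).$$

Then $h\ge-w\ge-1$ and $q_0(h)=0$. Let $Q_h$ be the critic with $S=\{j_G\}_G$. Since $q_h(\mathbf 1_{j_G})\ge wq_G$,

$$q_h(Q_h)\ge\frac n4\cdot0.45\,w=0.9,\qquad \Phi(Q_h)\le(m+1)2^{-n}e^{n/4}\le0.1$$

for large $n$. The gain again exceeds $2\varepsilon+0.01$.

We have $\langle h,h'\rangle=\sum_GZ_G$, where

$$Z_G=w^2\Big(\frac{q_G^2}{q_{j_G}}\mathbf 1\{j_G=j_G'\}-q_G\Big).$$

These variables are independent, have mean zero, and vanish for singleton groups. All other groups have $q_G\le2/m$, and there are at most $M_0$ heavy cells. Hence

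$$Z_G\le\frac{4w^2M_0}{m^2}=\frac4m\le\frac1N,\qquad \sum_G\mathbb EZ_G^2\le\sum_{|G|>1}w^4q_G^2|G|\le\frac4{M_0}.$$

Using $e^x\le1+x+x^2$ for $x\le1$, we obtain $\chi^2\le e^{4N^2/M_0}-1\le8N^2/M_0$.

In both cases, Lemma 1 gives noise at least $0.01\sqrt{M_0/8}\,/N$. Since $\sqrt{M_0}=n\sqrt m/8$, the theorem follows. □
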